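# Latency Optimality of the MDS Queue over All Codes and In-Order Policies, for Log-Concave Service-Time Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A file stored with an $(n,k)$ Maximum-Distance-Separable (MDS) code can be read from any $k$ of $n$ servers. The "MDS queue" of Shah, Lee and Ramchandran uses this freedom greedily. No general formula for its latency is known, which has made it hard to compare with replication, with other codes, or with other scheduling policies.

We prove that the MDS queue is optimal among all codes with the same storage and all *in-order* policies. Under these policies each server works in order of arrival, a request is placed without knowledge of its own or later service times, and there are no redundant requests. Service times are i.i.d. with a log-concave distribution function, which covers the constant, shifted exponential, gamma, Weibull, lognormal and Pareto laws. For every $n$, $k$, arrival sequence and deadline, the MDS queue maximizes the expected number of requests completed by the deadline. It therefore minimizes the expected average of every increasing convex function of the latency. For Poisson arrivals at any stable load, and unbounded service times of finite variance, every non-MDS code has strictly larger long-run mean latency. Examples show that the deadline statement can fail without the in-order restriction or without log-concavity.

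## I. Introduction

For a given amount of storage, MDS codes tolerate the largest possible number of server failures. It is natural to ask whether they are also the best codes for latency.

Consider $n=4$ servers and a file with $k=2$ halves $f_1,f_2$. Replication stores $f_1,f_1,f_2,f_2$, while an MDS code stores $f_1,\ f_2,\ f_1+f_2,\ f_1+2f_2$. Four pairs of servers can deliver the file in the first system, and all six can in the second. Huang et al. [2] asked how much this flexibility reduces queueing delay. Shah, Lee and Ramchandran [1] formulated the coded system for general $(n,k)$ as the *MDS queue* and studied it through tractable approximating queues. Among the directions they left open were general service times, non-MDS codes and decentralized queues.

An MDS code can imitate any other code by using only the sets of servers that the other code allows. The MDS queue does not do this. It gives each free server the oldest job that the server may take, and on individual sample paths this can leave it behind replication. The question is whether the greedy choice is nevertheless the right one.

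We show that it is, when the service-time distribution function is log-concave and the competing policies are in-order in the sense of Definition 2.

1. For any arrival times, no code and no in-order policy completes more requests in expectation by any deadline (Theorem 1).
2. None has a smaller mean latency, a smaller higher moment, or a smaller expected excess over any latency target, averaged over the requests (Theorem 2).
3. For Poisson arrivals at a stable load and unbounded service times of finite variance, a code attains the optimal long-run mean latency if and only if it is MDS (Theorem 3).

The results hold for every $n$ and $k$, with no many-server or heavy-traffic limit. They extend the classical optimality of first-come-first-served in the multi-server queue, which is the case $k=1$, to requests that need $k$ distinct servers.

Section II gives the model and Section III reviews earlier work. Section IV explains the method. Sections V and VI state the results, Section VII examines the assumptions, and Section VIII lists open problems. The proofs are in the appendix.

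## II. System Model

There are $n$ servers, and $1\le k\le n$. A *code*, linear or not, stores on each server a chunk whose size is $1/k$ of the file. All files use the same code. A *decoding set* is a set of servers whose chunks determine the file. It has at least $k$ members, and the code is MDS if every set of $k$ servers is a decoding set.

Requests arrive at times $a_1\le a_2\le\cdots$. These are arbitrary, and may be random if they are independent of the service times. A request is served by running one *job* on each server of a decoding set, and it is complete when all these jobs have finished. A server runs one job at a time, without interruption. A job of request $r$ on server $i$ takes time $S_{r,i}\ge0$. The $S_{r,i}$ are independent copies of a variable $S$ with distribution function $F$.

**Definition 1 (MDS queue [1]).** The code is MDS, and each request places $k$ jobs in a common buffer. Whenever a server is free, it takes a job from the oldest request that has a job waiting and has not yet used that server.

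The *state* $x^{(r)}\in\mathbb R^n$ lists the times at which the servers finish their work for the requests before $r$. The initial state $x^{(1)}$ is fixed and arbitrary. We write $\vee$ for the maximum, taken coordinatewise on vectors.

**Definition 2 (In-order policy).** For $r=1,2,\ldots$ in turn, the policy chooses a decoding set $B_r$ and start times $s_{r,i}\ge x^{(r)}_i\vee a_r$ for $i\in B_r$. The choices may depend on all arrival times, on the service times $S_{l,i}$ with $l<r$, and on independent randomness. The new state is
$$x^{(r+1)}_i=s_{r,i}+S_{r,i}\quad(i\in B_r),\qquad x^{(r+1)}_i=x^{(r)}_i\quad(i\notin B_r).$$
Request $r$ completes at time $C_r=\max_{i\in B_r}x_i^{(r+1)}$, and its *latency* is $T_r=C_r-a_r$.

Such a policy may know the exact backlog of every server and all future arrivals. It may also leave servers idle on purpose.

**Lemma 1.** *The MDS queue is the in-order policy that gives request $r$ the $k$ smallest coordinates of $z=x^{(r)}\vee a_r$, with start times $s_{r,i}=z_i$.*

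Quantities of the MDS queue are marked with a star, as in $C_r^*$ and $T_r^*$.

### A. Policies covered

*A common buffer with any linear code.* Let a free server take the oldest request for which its symbol is linearly independent of those already assigned. Then $B_r$ is the basis found by scanning the servers in increasing order of $z_i$. For replication this gives one multi-server queue per chunk, which is the baseline in [2].

*Separate buffers.* Requests may be sent on arrival to first-come-first-served servers, by any rule based on the past. Examples are random choice, round robin, shortest queues, least work, and sampling a few servers.

*The MDS-Reservation policies of [1].* With window $\ell\ge1$, request $r$ is held until request $r-\ell$ has started all its jobs, and is then placed as in Lemma 1. With window $0$, all its jobs are held until they can start together.

### B. Failure of the direct sample-path comparison

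**Example 1.** Take the two $(4,2)$ systems of Section I, with three requests waiting and none started. Suppose that servers become free in the order $1,2,3,3$. Under replication the first request receives servers $\{1,3\}$ and the second receives $\{2,3\}$. In the MDS queue the first receives $\{1,2\}$, and server 3 takes one job from each of the next two requests. The second request has now started both of its jobs under replication, but only one in the MDS queue.

## III. Related Literature

### A. Coding versus replication

Huang et al. [2] solved a restricted scheduler for $k=2$, with Poisson arrivals and exponential service. Their evaluations show a gain in per-job delay over replication except near capacity, where the restricted scheduler loses. Shah, Lee and Ramchandran [1] generalized it to the MDS-Reservation family. Li, Ramamoorthy and Srikant [4] compared coding with replication in a mean-field limit.

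Shah, Bouillard and Baccelli [5] obtained a comparison for finite systems, in a model with random placement and equal service times within a request. They showed that two workload-aware policies beat uniformly random selection in the increasing convex order. The competitor there is one workload-oblivious policy, whereas ours is an arbitrary adaptive in-order policy. The monograph [3] surveys the area and discusses the difficulty of optimal scheduling.

### B. Redundant requests and near-optimal scheduling

A different model lets a request start extra jobs and cancel them once $k$ have finished. For exponential service in that model, optimal uses of redundancy are known [6], [7], and MDS codes are optimal within a class of symmetric codes [8].

Sun et al. [9] studied a pool of download threads with redundant jobs. They proved exact optimality when the minimum distance is at least the number of threads, either for exponential service with preemption or for repetition codes with new-worse-than-used service. In their other cases they bounded the gap to the optimum. Near-optimality results for batches of tasks appear in [10]. These works allow policies that ours does not. We obtain exact optimality within the in-order class, for all $(n,k)$ and for both light and heavy tails.

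### C. First-come-first-served

For $k=1$ the MDS queue is the $G/GI/n$ queue. Its optimality among assignment rules is due to Foss [11], Wolff [12] and Daley [13]; see Koole [14] for a dynamic-programming treatment. Lemma 1 is the analogue of the Kiefer–Wolfowitz recursion [15], and a similar recursion is used in [5].

We borrow the interchange of two service times from this literature. Lemma 3 below adapts the bivariate characterization of the reversed hazard rate order [16]. Identity (1) is the standard device for passing from log-majorization to weak majorization [17].

## IV. Approach and Notation

Fix a deadline $t$. A request with start times $s_i$, $i\in B$, meets it with probability $\prod_{i\in B}F(t-s_i)$. This reward cannot be improved one server at a time, since an early server is wasted on a request that already has a very late one. We use the identity
$$e^{y}=\int_{-\infty}^{\infty}(y-\theta)^+e^{\theta}\,d\theta \tag{1}$$
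to write the product as a mixture of rewards $\big(\sum_{i\in B}h(s_i)\big)^+$ with $h$ nonincreasing. Under such a reward a request either earns nothing or earns a sum over its jobs. Which case occurs is known when the request is placed.

The remaining task is to show that a job is better placed on the earlier of two servers. For $k=1$, the two servers can exchange roles as soon as the other one receives a job. For $k\ge2$ a single request may use both, and the difference then persists. We handle this by proving a second statement in the same induction: if both servers are among the $k$ earliest, the advantage of the earlier one grows as it becomes earlier. Log-concavity of $F$ lets this monotonicity survive a round of service.

We call $F$ *log-concave* if $\log F:\mathbb R\to[-\infty,0]$ is concave. This is much weaker than log-concavity of the density. It holds for constants, for all log-concave densities, for all densities that are nonincreasing on an interval of support, and for the lognormal law [18]. It is preserved by shifts. In particular it covers the Pareto law and the gamma and Weibull laws of every shape.

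For $B\subseteq\{1,\ldots,n\}$, we write $x^B$ for the random vector obtained from $x$ by adding independent copies of $S$ to the coordinates in $B$.

## V. Lower Bound: Optimality of the MDS Queue

In each comparison the two systems have the same $n$, $k$, $F$, arrival times and initial state.

**Theorem 1.** *Let $F$ be log-concave. For every code, every in-order policy, every $m\ge1$ and every $t\in\mathbb R$,*
$$\sum_{r=1}^m \mathbb P(C_r\le t)\ \le\ \sum_{r=1}^m\mathbb P(C^*_r\le t). \tag{2}$$

For long-run statements we use the *Poisson setting*: the system starts empty at time $0$, arrivals are Poisson with rate $\lambda>0$, $\lambda k\,\mathbb ES<n$, and $\mathbb ES^2<\infty$.

**Theorem 2.** *Let $F$ be log-concave, and let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing and convex. The following hold for every code and every in-order policy.*

*(a) For every $m$,*
$$\sum_{r=1}^m\mathbb E\varphi(T_r^*)\le\sum_{r=1}^m\mathbb E\varphi(T_r).$$

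*(b) In the Poisson setting, $T_r^*$ increases stochastically to a limit $T^*_\infty$ with finite mean, and*
$$\mathbb E\varphi(T^*_\infty)\le\liminf_{m\to\infty}\frac1m\sum_{r=1}^m\mathbb E\varphi(T_r).$$

Thus an upper bound on the mean latency of any in-order policy is also a bound for the MDS queue. This proves that the MDS-Reservation queues bound its mean latency, which [1] states without a formal comparison argument.

As another instance, suppose each request goes to $k$ uniformly chosen servers. Wang et al. [19] showed that the stationary latency is then stochastically at most the maximum of $k$ independent copies of one server's stationary sojourn time. For exponential service of rate $\mu$, Theorem 2 therefore gives
$$\mathbb ET^*_\infty\le\frac{1+\frac12+\cdots+\frac1k}{\mu-\lambda k/n}$$
throughout the stability region.

## VI. Codes That Attain the Bound

**Theorem 3.** *Consider the Poisson setting, with $F$ log-concave and $F(s)<1$ for all $s$. There is $\delta=\delta(n,k,\lambda,F)>0$ such that every non-MDS code, under every in-order policy, satisfies*
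$$\liminf_{m\to\infty}\frac1m\sum_{r=1}^m\mathbb ET_r\ \ge\ \mathbb ET^*_\infty+\delta .$$

In particular, take the exponential model of [1], [2], with $2\le k<n$ and $k$ dividing $n$. The MDS queue has strictly smaller mean latency than replication at every stable load.

The condition $F(s)<1$ cannot simply be omitted. With constant service times and an empty start, both of these systems behave as one queue with $n/k$ servers.

## VII. The Role of the Assumptions

### A. In-order scheduling

**Example 2.** Let $(n,k)=(4,3)$, let service be exponential with rate 1, and let two requests arrive together at an empty system. The MDS queue starts three jobs of the first request and one of the second. An alternative starts two jobs of each, and gives each request its third job when a server of the other request becomes free. This alternative is not in-order.

In both systems, a request with $q\ge1$ jobs waiting starts the next one at rate $q+1$. Let $\tau(p,q)$ be its mean remaining time when $p$ of its jobs are in service. Then $\tau(p,0)=\sum_{i=1}^p1/i$, and for $q\ge1$,
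$$\tau(p,q)=\frac{1+p\,\tau(p-1,q)+(q+1)\,\tau(p+1,q-1)}{p+q+1}.$$
This gives
$$\tau(0,1)=\tfrac32,\quad \tau(1,1)=\tfrac{11}6,\quad \tau(2,1)=\tfrac{25}{12},\quad \tau(0,2)=\tfrac{13}6,\quad \tau(1,2)=\tfrac{113}{48}.$$
The total mean latency is $\tau(3,0)+\tau(1,2)=201/48$ in the MDS queue and $2\tau(2,1)=200/48$ under the alternative. So Theorems 1 and 2(a) do not extend to all policies.

### B. Log-concavity

**Example 3.** Let $(n,k)=(3,2)$. Let $S$ equal $10$ with probability $\varepsilon$, and $2$ or $7$ with probability $(1-\varepsilon)/2$ each. Four requests arrive at time $-6$, the initial state is $(-6,0,\frac12)$, and the deadline is $20$. The policy $\pi$ gives the first request servers $\{1,3\}$ and then follows the MDS rule. We show that $\pi$ violates (2) for small $\varepsilon>0$.

Round the times of server 3 down to integers. Both systems then become the MDS queue started from $(-6,0,0)$, with different tie-breaking, so their rounded completion times have the same law. It remains to compare the probabilities of a *loss*: server 3 finishes a job at time $20.5$, and the other job of that request is on time.

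The only way to write 20 as a sum of at most four service times is $10+10$. Give each server the same sequence of service times in both systems, and condition on the first two at server 3 being 10. After two requests the states agree, unless the first service times of servers 1 and 2 are 10 and 2. In that case the state has the form $(4,\,2+S,\,10.5)$ in the MDS queue and $(4+S,\,2,\,10.5)$ under $\pi$.

With conditional probability $1-O(\varepsilon)$, servers 1 and 2 draw no further 10. A loss is then avoided exactly when both remaining requests go to servers 1 and 2. In the MDS queue this needs three specified service times to equal 2, and under $\pi$ it needs two. The conditional probabilities tend to $1/8$ and $1/4$, so $\pi$ does strictly better.

## VIII. Discussion and Open Problems

Under our assumptions, the latency of the MDS queue is the least that $n$ servers can offer when each stores $1/k$ of a file. Any lower bound on its mean latency therefore applies to every code and every in-order policy.

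We leave three questions open. First, Example 3 concerns a single deadline, and we do not know whether Theorem 2 needs log-concavity. Second, the gain from overtaking in Example 2 is small, and we do not know how large it can be. Third, the constant in Theorem 3 is far from sharp. It would be useful to know which long codes over small alphabets approach the bound, and whether achieving capacity on the erasure channel is enough.

## Appendix: Proofs of Theorems

We condition on the arrival times, except where the Poisson setting is used. The variable $S'$ is an independent copy of $S$.

### A. Basic properties of the MDS queue

**Proof of Lemma 1.** Suppose that a free server passes over a request that has arrived. Then it has already served that request, or the request has no job waiting. Either condition is permanent, so each server serves requests in increasing order.

Server $i$ therefore takes no job of request $r$ or of a later request before time $z_i$. At time $z_i$ it is free and takes no further job of an earlier request. So it takes a job of request $r$ exactly when one is still waiting. The $k$ jobs thus go to the $k$ smallest $z_i$. ∎

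Fix $m$. A *reward* is a bounded, nonnegative, symmetric, nonincreasing Borel function of the $k$ start times of a request. Its *value* $Q_r(x)$ is the expected total reward of requests $r,\ldots,m$ in the MDS queue with $x^{(r)}=x$. We set $Q_{m+1}=0$.

**Lemma 2.** *The law of the sorted start times and the completion times of the MDS queue does not depend on the labelling of servers or on tie-breaking. These times increase stochastically with the initial state and the arrival times. For $r\le m$, the value $Q_r$ is symmetric and nonincreasing, $Q_r(x)=Q_r(x\vee a_r)$, and*
$$Q_r(x)-Q_{r+1}(x)\ \ge\ \mathbb E\big[\text{reward of request }m\mid x^{(r)}=x\big]\ \ge\ 0. \tag{3}$$

**Proof.** Attach the $k$ service times of each request to the ranks $1,\ldots,k$ of its servers. This does not change the law. A step of the sorted state then consists of taking the maximum with $a_r$, adding these times to the first $k$ coordinates, and sorting. Each operation is monotone, and the state enters only through $x\vee a_r$. This proves every claim except (3).

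Starting from $x$, the requests $r,\ldots,m-1$ earn at least $Q_{r+1}(x)$ in expectation, because their arrival times are no later than $a_{r+1},\ldots,a_m$. This proves (3). ∎

### B. Two service times

The next lemma is the only place where log-concavity is used.

**Lemma 3.** *Let $F$ be log-concave and $u_0\le b$. Let $\psi$ be a bounded Borel function with $\psi(v,w)=-\psi(w,v)$. Suppose that $\psi(\cdot,w)$ is nonincreasing on $[u_0,w]$ for every $w\ge b$. Then $\mathbb E\psi(u+S,b+S')$ is nonnegative and nonincreasing in $u\in[u_0,b]$.*

**Proof.** The expectation vanishes at $u=b$, so it suffices to prove monotonicity. Fix $u_0\le u<u'\le b$.

For $\beta>u$, consider $z\mapsto F(z-\beta)/F(z-u)$, read as $0$ when the numerator vanishes. It is nondecreasing by log-concavity, so it is the distribution function of a law on $[\beta,\infty)$. Let $Z$ and $Z'$ have this law for $\beta=u'$ and $\beta=b$ respectively. Let $X,X'$ be copies of $u+S$, with all four variables independent. Then $X\vee Z$ has the law of $u'+S$, and $X'\vee Z'$ has the law of $b+S'$.

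We must show that $\mathbb E\psi(X,X'\vee Z')\ge\mathbb E\psi(X\vee Z,X'\vee Z')$. Since $X$ and $X'$ are exchangeable, it is enough to show
$$\psi(p,q\vee z')+\psi(q,p\vee z')\ \ge\ \psi(p\vee z,q\vee z')+\psi(q\vee z,p\vee z') \tag{4}$$
for $u_0\le p\le q$, $z'\ge b$ and $z\in\mathbb R$.

Let $w\ge b$. Since $\psi$ vanishes on the diagonal, $\psi(v,w)\ge0$ for $u_0\le v\le w$. By antisymmetry, $\psi(v,w)\le0$ for $v\ge w$. Together with the monotonicity hypothesis, these signs give
$$\psi(v\vee z,w)\le\psi(v,w)\qquad(u_0\le v\le w). \tag{5}$$
There are three cases.

- If $z'\ge q$, apply (5) to both terms of (4).
- If $z'<q$ and $z\le q$, apply (5) to the first term. The second is unchanged.
- If $z'<q<z$, the right side of (4) is at most $0$. The left side equals $\psi(p,q)-\psi(p\vee z',q)\ge0$. ∎

### C. Exchanging two servers

Fix a bounded, continuous, nonincreasing function $h:\mathbb R\to\mathbb R$. Let $U_r$ be the value of the reward $\big(\sum_i h(s_i)\big)^+$. Let $y(x)$ be the sum of $h$ over the $k$ smallest coordinates of $x$.

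If all coordinates of $z$ are at least $a_r$, and $G$ indexes its $k$ smallest coordinates, then
$$U_r(z)=y(z)^++\mathbb EU_{r+1}(z^G). \tag{6}$$
Since the state only increases and $y$ is nonincreasing,
$$y(x)\le0\quad\Longrightarrow\quad U_r(x')=0\ \text{ for all } x'\ge x \text{ and all } r. \tag{7}$$
For $i\ne j$, define the advantage of placing a job on $i$ instead of $j$:
$$\Delta^r_{ij}(x)=h(x_i)+\mathbb EU_r(x^{\{i\}})-h(x_j)-\mathbb EU_r(x^{\{j\}}).$$

**Lemma 4.** *Let $F$ be log-concave and $1\le r\le m+1$.*

*(a) If $x_i\le x_j$, then $\Delta^r_{ij}(x)\ge0$.*

*(b) Suppose that at most $k-2$ of the coordinates other than $i,j$ are strictly below $x_j$. Then $\Delta^r_{ij}(x)$ is nonincreasing as a function of $x_i\in(-\infty,x_j]$.*

*(c) If $r\le m$, all coordinates of $z$ are at least $a_r$, and $|B|=k$, then*
$$\sum_{i\in B}h(z_i)+\mathbb EU_{r+1}(z^B)\le U_r(z).$$

**Proof.** We use backward induction on $r$. For $r=m+1$, the advantage is $h(x_i)-h(x_j)$ and the claims hold. Let $r\le m$, and assume (a) and (b) for $r+1$.

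*Step 1: proof of (c).* Turn $B$ into $G$ by repeatedly replacing some $j\in B\setminus G$ with some $i\in G\setminus B$. Here $z_i\le z_j$. Each replacement changes the left side of (c) by $\mathbb E\Delta^{r+1}_{ij}(z^{B\setminus\{j\}})\ge0$. When $B=G$, the left side is at most $U_r(z)$ by (6).

*Step 2: removing the arrival time.* By symmetry take $i=1$ and $j=2$. Write $x=(u,b,\rho)$ with $\rho\in\mathbb R^{n-2}$, and put $a=a_r$. We study
$$\Delta(u)=h(u)+\mathbb EU_r(u+S,b,\rho)-h(b)-\mathbb EU_r(u,b+S',\rho),\qquad u\le b.$$
By symmetry $\Delta(b)=0$. For $u\le a$ the last term is constant, so $\Delta$ is nonincreasing there. This proves (a) and (b) when $b\le a$.

When $b>a$, it remains to prove them for $u\in[a,b]$. Replacing $\rho$ by $\rho\vee a$ leaves $\Delta$ unchanged and preserves the hypothesis of (b). We therefore assume that all coordinates are at least $a$.

*Step 3: one server of the next request is prescribed.* In the vector $(v,w,\rho)$, let $K(v)$ index the $k-1$ smallest coordinates other than the second. Let $H(v)$ be the sum of $h$ over these coordinates. The function $H$ is continuous and nonincreasing. Put
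$$V(v,w)=\mathbb EU_{r+1}\big((v,w,\rho)^{K(v)}\big),$$
$$D(v,w)=H(v)+V(v,w)-H(w)-V(w,v).$$
By symmetry of $U_{r+1}$, ties in the choice of $K(v)$ do not matter. We claim that
$$D(\cdot,w)\text{ is nonincreasing on }(-\infty,w]. \tag{8}$$

For $k=1$ we have $D=0$. For $k\ge2$, let $K_0$ index the $k-2$ smallest entries of $\rho$. Let $c$ be the next smallest entry, with $c=\infty$ if $n=k$.

If $c\le v\le w$, then $K(v)$ and $K(w)$ can both be taken to be $K_0$ together with the index of $c$. Hence $D(v,w)=0$.

If $v\le\min(w,c)$, let $l=2$ when $w\le c$, and let $l$ be the index of $c$ otherwise. Swapping the first two coordinates in $V(w,v)$ gives
$$D(v,w)=\mathbb E\Delta^{r+1}_{1l}\big((v,w,\rho)^{K_0}\big).$$
Coordinate $l$ has value $\min(w,c)$. Apart from coordinate 1, only the $k-2$ coordinates in $K_0$ can be strictly below it. So (b) for $r+1$ shows that $D(\cdot,w)$ is nonincreasing on $(-\infty,\min(w,c)]$. The two cases together prove (8).

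*Step 4: the positive part.* For $\beta\in\mathbb R$ define
$$\Psi_\beta(v,w)=\big(h(\beta)+H(v)\big)^++V(v,w),\qquad \psi_\beta(v,w)=\Psi_\beta(v,w)-\Psi_\beta(w,v).$$
Say that $\beta$ is *selected against* $v$ if at most $k-1$ entries of $(v,\rho)$ are strictly below $\beta$. This remains true when $v$ increases. It implies that $\{2\}\cup K(v)$ indexes $k$ smallest coordinates of $(v,\beta,\rho)$, so that $y(v,\beta,\rho)=h(\beta)+H(v)$. Hence, when $\beta$ is selected against $v$, (6) and (7) give
$$U_r(v,\beta,\rho)=\mathbb E\Psi_\beta(v,\beta+S)\qquad\text{if } v,\beta\ge a, \tag{9}$$
$$V(v,w)=V(w,v)=0\qquad\text{if } h(\beta)+H(v)\le0\text{ and } w\ge\beta. \tag{10}$$

*Claim. If $u_0,\beta\le b$ and $\beta$ is selected against $u_0$, then $\psi_\beta$ satisfies the hypotheses of Lemma 3.*

Boundedness and antisymmetry are clear. Fix $w\ge b$. On the initial part of $[u_0,w]$ where $h(\beta)+H(v)\ge0$, the function $\psi_\beta(\cdot,w)$ differs from $D(\cdot,w)$ by a constant. It is nonincreasing there by (8).

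On the final part, where $h(\beta)+H(v)\le0$, it vanishes by (10) and the inequality $H(w)\le H(v)$. Both parts are closed intervals, and by continuity of $H$ they meet if both are nonempty. This proves the claim.

In the last two steps write $X=u+S$ and $Y=b+S'$.

*Step 5: proof of (b).* At most $k-2$ entries of $\rho$ are strictly below $b$. So $b$, and every $u\le b$, is selected against every $v$. By (9) and symmetry,
$$\mathbb EU_r(X,b,\rho)=\mathbb E\Psi_b(X,Y),\qquad \mathbb EU_r(u,Y,\rho)=\mathbb E\Psi_u(Y,X).$$
Using $\eta-(\eta+H)^+=\min(\eta,-H)$, we obtain
$$\Delta(u)=\mathbb E\psi_b(X,Y)+\mathbb E\min\big(h(u),-H(Y)\big)-\mathbb E\min\big(h(b),-H(Y)\big).$$
The first term is nonincreasing on $[a,b]$, by Lemma 3 and the claim with $u_0=a$ and $\beta=b$. The second is nonincreasing because $h$ is, and the third is constant. This proves (b).

*Step 6: proof of (a).* Fix $u\in[a,b]$. Suppose first that at least $k$ entries of $\rho$ are at most $u$, and let $G$ index the $k$ smallest of them. Then $G$ can be used in (6) for both $(X,b,\rho)$ and $(u,Y,\rho)$. Hence $\Delta(u)=\mathbb E\Delta_{12}^{r+1}(x^G)\ge0$.

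Otherwise $u$ is selected against every $v\ge u$, and (9) gives $\mathbb EU_r(u,Y,\rho)=\mathbb E\Psi_u(Y,X)$. Moreover, for every $v\ge u$,
$$h(u)+U_r(v,b,\rho)\ \ge\ h(b)+\mathbb E\Psi_u(v,Y). \tag{11}$$
Indeed, if $h(u)+H(v)>0$, then (11) is part (c) with $B=\{2\}\cup K(v)$. If not, then $\Psi_u(v,Y)=0$ by (10), and (11) follows from $h(u)\ge h(b)$ and $U_r\ge0$.

Taking $v=X$ and averaging gives $\Delta(u)\ge\mathbb E\psi_u(X,Y)$. This is nonnegative by Lemma 3 and the claim with $u_0=\beta=u$. ∎

### D. Optimality

Fix $t$, and let $W_r$ be the value of the reward $\prod_iF(t-s_i)$. The service times of a request are independent of its start times. So $W_r(x)$ is the expected number of the requests $r,\ldots,m$ that the MDS queue completes by time $t$, starting from $x^{(r)}=x$.

**Lemma 5.** *Let $F$ be log-concave. In state $x$, give request $r\le m$ any set $B$ of at least $k$ servers and any start times $s_i\ge x_i\vee a_r$. Let $x'$ be the resulting state. Then*
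$$\prod_{i\in B}F(t-s_i)+\mathbb EW_{r+1}(x')\le W_r(x).$$

**Proof.** Put $z=x\vee a_r$. By Lemma 2, dropping servers from $B$ or starting jobs earlier can only increase the left side. Raising the unused coordinates to $a_r$ does not change it, since $a_r\le a_{r+1}$. We may therefore assume that $|B|=k$, $s_i=z_i$ and $x'=z^B$.

For every $h$ as in Appendix C,
$$\Big(\sum_{i\in B}h(z_i)\Big)^++\mathbb EU_{r+1}(z^B)\le U_r(z). \tag{12}$$
If the sum is positive, this is Lemma 4(c). Otherwise it follows from $U_{r+1}(z^B)\le U_{r+1}(z)\le U_r(z)$.

For $\varepsilon>0$ let
$$f_\varepsilon(s)=\varepsilon+\frac1\varepsilon\int_0^\varepsilon F(t-s+\xi)\,d\xi .$$
This function is continuous and nonincreasing, with values in $[\varepsilon,1+\varepsilon]$. Apply (12) with $h=\log f_\varepsilon-\theta/k$, multiply by $e^\theta$, and integrate over $\theta$. The start times of the MDS queue do not depend on $h$. Hence (1) and Tonelli's theorem give the desired inequality for the reward $\prod_if_\varepsilon(s_i)$.

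As $\varepsilon\downarrow0$, right-continuity of $F$ gives $f_\varepsilon(s)\to F(t-s)$ for every $s$. Bounded convergence completes the proof. ∎

**Proof of Theorem 1.** Let $\mathcal F_{r-1}$ be the information allowed in Definition 2 for placing request $r$. The service times of request $r$ are independent of it. By Lemma 5,
$$g_r:=W_r(x^{(r)})-\mathbb P(C_r\le t\mid\mathcal F_{r-1})-\mathbb E\big[W_{r+1}(x^{(r+1)})\mid\mathcal F_{r-1}\big]\ \ge\ 0 .$$
Taking expectations and summing over $r$ gives
$$\sum_{r=1}^m\mathbb P(C_r^*\le t)-\sum_{r=1}^m\mathbb P(C_r\le t)=\sum_{r=1}^m\mathbb Eg_r\ \ge\ 0. \tag{13}$$
This is (2). ∎

**Proof of Theorem 2.** (a) For $\sigma\ge0$,
$$\sum_{r=1}^m\mathbb E(T_r-\sigma)^+=\int_{\mathbb R}\ \sum_{r\le m:\ a_r+\sigma\le t}\mathbb P(C_r>t)\,dt .$$
For each $t$ the inner sum runs over an initial segment of the requests. By Theorem 1, the MDS queue minimizes it. Every admissible $\varphi$ has the form $\varphi(0)+\int(\cdot-\sigma)^+\nu(d\sigma)$ for a nonnegative measure $\nu$ on $[0,\infty)$. This proves (a).

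(b) Request $r+1$ is the $r$th request of a system that starts at time $a_1$ with the work of request 1 already present. By Lemma 2, $T^*_{r+1}$ is stochastically at least $T_r^*$.

Now consider the policy that picks $k$ servers uniformly at random and never idles. Each server is then an $M/G/1$ queue with load $\lambda k\,\mathbb ES/n<1$. The mean backlog that a request finds at a server is at most the stationary mean, which is finite because $\mathbb ES^2<\infty$. Bounding the maximum over $k$ jobs by their sum shows that $\sup_r\mathbb ET_r<\infty$ for this policy.

By (a), the increasing sequence $\mathbb ET_r^*$ is bounded. Thus $T^*_\infty$ exists and has finite mean. Monotone convergence gives $\mathbb E\varphi(T^*_r)\to\mathbb E\varphi(T^*_\infty)$, and (a) gives the stated inequality. ∎

### E. Strict inequality for non-MDS codes

**Proof of Theorem 3.** Let $A$ be a set of $k$ servers that is not a decoding set. Every $B_r$ then contains a server outside $A$. Put $d=n-k+1$, and choose $M>0$ with $F(M)>0$. We may assume that $s_{r,i}=x_i^{(r)}\vee a_r$, since keeping the same sets $B_r$ and removing idle time only makes completions earlier.

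Fix $m$. Write $\mathbb P_a$ and $\mathbb E_a$ for conditioning on the arrival times, and let
$$R(t)=\sum_{r\le m:\ a_r\le t}\big[\mathbb P_a(C_r>t)-\mathbb P_a(C^*_r>t)\big].$$
Theorem 1 gives $R\ge0$, and
$$\sum_{r=1}^m\big(\mathbb E_aT_r-\mathbb E_aT_r^*\big)=\int R(t)\,dt. \tag{14}$$
We show that $R$ is bounded away from zero for an expected length of time proportional to $m$.

*Step 1: the loss from $d$ consecutive requests.* Let $2\le j\le m-d$ and $J=j+d-1$. Let $E_j$ be the event that the policy completes all requests before $j$ by time $a_j$. We claim that for $a_J+dM\le t<a_{J+1}$,
$$R(t)\ \ge\ \mathbb P_a(E_j)\,F(M)^{2kd}\,\big(1-F(t-a_j)\big)^{(n-k)d}. \tag{15}$$

Use (13) with $J$ in place of $m$, so that $R(t)=\sum_{r\le J}\mathbb E_ag_r$ with every $g_r\ge0$. Let $E'$ be the event that, for all $j\le r\le J$,
$$S_{r,i}\le M\quad(i\in A),\qquad S_{r,i}>t-a_j\quad(i\notin A).$$
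Under $\mathbb P_a$ it is independent of $E_j$, and its probability is $F(M)^{kd}(1-F(t-a_j))^{(n-k)d}$.

Suppose that $E_j\cap E'$ occurs. The $d$ requests $j,\ldots,J$ each use one of the $d-1$ servers outside $A$. So one of them, say $r$, uses such a server a second time. That server is busy beyond $t$, and hence $\mathbb P_a(C_r\le t\mid\mathcal F_{r-1})=0$. By monotonicity,
$$g_r\ge W_r(x^{(r)})-W_{r+1}(x^{(r)}).$$
By (3), this is at least the probability that an MDS queue started from $x^{(r)}$ at request $r$ completes request $J$ by time $t$.

In the state $x^{(r)}$, the $k$ servers of $A$ are free by time $a_J+(r-j)M$. Suppose that all the at most $kd$ jobs of this MDS queue take at most $M$. By induction, each request $l\in\{r,\ldots,J\}$ then completes by time $a_J+(l-j+1)M\le t$. Thus $g_r\ge F(M)^{kd}$, which proves (15).

*Step 2: such groups of requests occur often.* Choose $L>0$ with
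$$\mathbb E\big[(1+\lambda T^*_\infty)\mathbf 1\{T^*_\infty>L\}\big]\le\tfrac18,$$
and put $\Gamma_j=\sum_{l<j}\mathbb P_a(C_l^*>a_{j-1}+L)$. This depends only on $a_1,\ldots,a_{j-1}$. The interarrival times after $a_l$ are independent of $T_l^*$. Hence, by Theorem 2(b),
$$\sum_{j=2}^m\mathbb E\Gamma_j\le\sum_{l=1}^m\mathbb E\Big[\big(1+\lambda(T_l^*-L)\big)\mathbf 1\{T_l^*>L\}\Big]\le\frac m8 .$$
Markov's inequality gives $\sum_{j=2}^m\mathbb P(\Gamma_j>\frac14)\le m/2$.

Call $j\in\{2,\ldots,m-d\}$ *good* if $\Gamma_j\le\frac14$ and, with $J=j+d-1$,
$$a_j-a_{j-1}\ge L+1,\qquad a_J-a_j\le1,\qquad a_{J+1}-a_J\ge dM+1 .$$
These three conditions are independent of $\Gamma_j$ and hold together with a probability $p>0$ that does not depend on $j$. The expected number of good indices is therefore at least $p\,(m/2-d-1)$.

*Step 3: each good index contributes.* Let $j$ be good, and put
$$\kappa=\tfrac14F(M)^{2kd}\big(1-F(dM+2)\big)^{(n-k)d}>0.$$

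Suppose that $\mathbb P_a(E_j)\le\frac12$, and let $t\in[a_j-1,a_j)$. The expected number of unfinished requests at time $t$ is at least $\frac12$ under the policy, and at most $\Gamma_j\le\frac14$ in the MDS queue. So $R(t)\ge\frac14\ge\kappa$.

Suppose instead that $\mathbb P_a(E_j)>\frac12$, and let $t\in[a_J+dM,\,a_J+dM+1)$. Then $t-a_j\le dM+2$, and (15) gives $R(t)\ge\kappa$.

In both cases the integral of $R$ over $[a_{j-1},a_{j+d})$ is at least $\kappa$. Each time lies in at most $d+1$ intervals of this form. Averaging (14) over the arrivals gives
$$\sum_{r=1}^m\big(\mathbb ET_r-\mathbb ET_r^*\big)\ \ge\ \frac{\kappa p}{d+1}\Big(\frac m2-d-1\Big).$$
Divide by $m$ and let $m\to\infty$. The theorem follows with $\delta=\kappa p/(2d+2)$, which depends only on $n,k,\lambda$ and $F$. ∎
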